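# The Minimal Penalty for Normalized Complete Likelihood Criteria in the Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of communities of a stochastic block model can be estimated by penalizing the Normalized Maximum Complete Likelihood (NMCL) or the Decomposed Normalized Maximum Likelihood (DNML). Cerqueira and Baptistão proved strong consistency with a penalty linear in the number of nodes $n$, and asked whether a logarithmic penalty is enough. For positive connection probabilities of order $\rho_n$ with $n\rho_n\to\infty$, we show that the linear term can be replaced by $ne^{-\gamma n\rho_n}$ for every $\gamma$ below the Chernoff–Hellinger divergence $J$ of the model. In particular, no penalty is needed above the exact recovery threshold. The exponent $J$ cannot be improved: on an open set of parameters, when $n\rho_n\le\log n$, both estimators overestimate almost surely for every $\gamma>J$. A logarithmic penalty therefore fails for these models, even at $\rho_n=\log n/n$.

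## 1 Introduction

Many networks consist of groups of nodes with similar connection patterns. The Stochastic Block Model (SBM) of Holland et al. (1983) describes them by giving each node a hidden label and letting the probability of an edge depend on the labels of its endpoints. Most procedures that recover the labels take the number of communities as an input, so this number has to be estimated first.

Estimators have been built from cross-validation (Chen and Lei, 2018), sequential tests (Lei, 2016) and graph spectra (Le and Levina, 2022). Another family penalizes a likelihood in which the labels are summed out. Wang and Bickel (2017) used a penalty of order $k^2n\log n$ for $k$ communities. Order $k^3\log n$ was shown to suffice for the integrated likelihood by Cerqueira and Leonardi (2020), for the normalized maximum likelihood by Cerqueira and Baptistão (2026), and for the maximum likelihood by Cerqueira, Leonardi and Matias (2026). These three results only require a diverging average degree.

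The sum over labels is intractable, so in practice a single fitted assignment is often used instead. Examples are the integrated classification likelihood (Daudin et al., 2008), the description length studied for dense graphs by Norros et al. (2022), and the corrected BIC of Hu et al. (2020), whose penalty contains the term $n\log k$. Papamichalis and Ruane (2026) showed that, at bounded degree, a single assignment can miss structure that the sum detects.

The work closest to ours is that of Cerqueira and Baptistão (2026). They considered two criteria of this kind: the NMCL, and the DNML of Yamanishi et al. (2019). Their Theorem 3.2 gives strong consistency for diverging degrees when $n\log((k-1)!)$ is added to a penalty of order $k^3\log n$. The linear term causes underestimation in their simulations, and they left open whether it can be dropped.

In this work we determine how much of the linear term is needed. It can be multiplied by a factor that is exponentially small in the average degree, at any rate below the Chernoff–Hellinger divergence of Abbe and Sandon (2015). We also prove a lower bound with the same rate, on an open set of models. The answer to the open question is thus positive above the exact recovery threshold and negative in general. We know of no earlier result showing that these criteria need a larger penalty than their marginal counterparts.

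Section 2 fixes the notation. Section 3 defines the estimators and states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Model

In the SBM with $k$ communities and parameters $(\pi,P)$, the labels $\mathbf Z=(Z_1,\dots,Z_n)$ are independent with law $\pi$ on $[k]$. Given $\mathbf Z$, the entries $A_{ij}$, $i<j$, of the adjacency matrix $\mathbf A$ are independent Bernoulli variables with means $P_{Z_iZ_j}$.

For a graph $\mathbf a$ and $\mathbf z\in[k]^n$, let $n_a$ be the size of class $a$. Let $n_{ab}$ be the number of unordered pairs of nodes with labels $a$ and $b$, and $o_{ab}$ the number of edges among these pairs. Then
$$\mathbb P_\pi(\mathbf z)=\prod_a\pi_a^{n_a},\qquad \mathbb P_P(\mathbf a\mid\mathbf z)=\prod_{a\le b}P_{ab}^{o_{ab}}(1-P_{ab})^{n_{ab}-o_{ab}}.$$
These are maximized at $\hat\pi_a=n_a/n$ and $\hat P_{ab}=o_{ab}/n_{ab}$, with $0/0=0$. We write
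$$F(\mathbf a,\mathbf z)=\mathbb P_{\hat\pi}(\mathbf z)\,\mathbb P_{\hat P}(\mathbf a\mid\mathbf z),\qquad F_k(\mathbf a)=\max_{\mathbf z\in[k]^n}F(\mathbf a,\mathbf z).$$

The data have law $\mathbb P_0$, an SBM with $k_0$ communities and parameters $\pi_0$ and $P_0=\rho_nS_0$. The vector $\pi_0$ is fixed and positive, and the matrix $S_0$ is fixed with distinct rows. Either $\rho_n=1$, or $\rho_n\to0$ and $n\rho_n\to\infty$. We call the model *nondegenerate* if the entries of $S_0$ are positive and, when $\rho_n=1$, smaller than one.

Writing $\pi=\pi_0$ and $S=S_0$, the Chernoff–Hellinger divergence of a nondegenerate model is
$$J=\min_{\alpha\ne\alpha'}\ \max_{0\le t\le1}\ \sum_\beta\pi_\beta\left(tS_{\alpha\beta}+(1-t)S_{\alpha'\beta}-S_{\alpha\beta}^tS_{\alpha'\beta}^{1-t}\right).\tag{2.1}$$
It is positive, and each maximum is attained in $(0,1)$. We set $J=\infty$ if $k_0=1$. The threshold for exact recovery of the labels is $Jn\rho_n=\log n$ (Abbe and Sandon, 2015).

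## 3 Model selection methods

Define the normalizing constants
$$\mathcal C^A(\mathbf z)=\sum_{\mathbf a}\sup_P\mathbb P_P(\mathbf a\mid\mathbf z),\quad \mathcal C^z(n,k)=\sum_{\mathbf z\in[k]^n}\mathbb P_{\hat\pi}(\mathbf z),\quad \mathcal C(n,k)=\sum_{\mathbf z\in[k]^n}\mathbb P_{\hat\pi}(\mathbf z)\,\mathcal C^A(\mathbf z).$$
The two criteria are
$$\mathrm{NMCL}_k(\mathbf a,\mathbf z)=\frac{F(\mathbf a,\mathbf z)}{\mathcal C(n,k)},\qquad \mathrm{DNML}_k(\mathbf a,\mathbf z)=\frac{F(\mathbf a,\mathbf z)}{\mathcal C^A(\mathbf z)\,\mathcal C^z(n,k)}.$$
Each is a probability distribution on pairs $(\mathbf a,\mathbf z)$. Let $N_k$ stand for either one, and let $\hat{\mathbf z}_k$ maximize $F(\mathbf A,\cdot)$ over $[k]^n$. The estimators of Cerqueira and Baptistão (2026) are
$$\hat k_n=\arg\max_{1\le k\le n}\left\{\log N_k(\mathbf A,\hat{\mathbf z}_k)-\mathrm{pen}(k,n)\right\}.$$
Ties are broken arbitrarily. All results below apply to both criteria.

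We always assume that the penalty is nondecreasing in $k$, with $\mathrm{pen}(1,n)=0$ and $\mathrm{pen}(k_0,n)=o(n^2\rho_n)$. The zero penalty is allowed. Put
$$\Delta_n=\mathrm{pen}(k_0+1,n)-\mathrm{pen}(k_0,n),$$
and write $n^{-\omega(1)}$ for a quantity that decays faster than every power of $n$.

**Theorem 3.1.** *Let $\mathbf A$ be generated as in Section 2.*

*(i) If $\liminf\Delta_n/n>0$, then $\hat k_n=k_0$ eventually almost surely.*

*(ii) If the model is nondegenerate, then for every $0<\gamma<J$,*
$$\mathbb P_0(\hat k_n\ne k_0)\le n^{-(k_0+1)/2+o(1)}\exp\left(ne^{-\gamma n\rho_n}-\Delta_n\right)+n^{-\omega(1)}.$$

The penalty of Cerqueira and Baptistão has $\Delta_n=n\log k_0+O(\log n)$. Part (i) shows, under their hypotheses, that any positive constant can replace $\log k_0$. Part (ii) allows sublinear penalties at every sparsity level. The next theorem shows that its exponent is optimal.

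**Theorem 3.2.** *There is an absolute constant $\eta\in(0,1/2000)$ with the following property. Let $k_0\ge2$, and let all entries of $S_0$ lie in $[1-\eta,1+\eta]$. Suppose that $n\rho_n\to\infty$ and $n\rho_n\le\log n$, and put $k_n=k_0\lceil e^{0.19n\rho_n}\rceil$. If, for some $\gamma>J$ and all large $n$,*
$$\mathrm{pen}(k_n,n)\le ne^{-\gamma n\rho_n},$$
*then $\hat k_n>k_0$ eventually almost surely.*

**Corollary 3.3.** *Let the model be nondegenerate, with $k_0\ge2$.*

*(a) The penalty $ne^{-\gamma n\rho_n}\log k$ gives strong consistency if $0<\gamma<J$. In the setting of Theorem 3.2, it gives eventual almost sure overestimation if $\gamma>J$.*

*(b) If $\liminf Jn\rho_n/\log n>1$, then $\hat k_n$ is strongly consistent with a logarithmic penalty, and also with no penalty.*

*(c) In the setting of Theorem 3.2, every penalty that is $O(k^3\log n)$ gives eventual almost sure overestimation. For the same $(\pi_0,S_0)$, any given penalty that is $o(n)$ for each fixed $k$ does so along some sequence $\rho_n$ with $n\rho_n\to\infty$.*

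By Theorem 3.1(i) and Corollary 3.3(c), the linear order is the right one for a penalty that must work at all sparsity levels at once. When $k_0=1$, Theorem 3.1(ii) gives strong consistency if $\Delta_n\ge\epsilon\log n$ for some $\epsilon>0$, and consistency in probability with no penalty. Indeed, the proof shows that the term $ne^{-\gamma n\rho_n}$ can then be omitted.

The scale $ne^{-Jn\rho_n}$ is roughly the number of nodes with an ambiguous label. Fixing their labels makes $\log F_{k_0}(\mathbf A)$ smaller than $\log\mathbb P_0(\mathbf A)$ by about this amount (Propositions A.4 and D.1). This is the loss that bits-back coding recovers (Hinton and van Camp, 1993). Proposition D.3 shows that a block model with many classes recovers almost all of it with a single assignment, so the penalty has to offset that gain.

Theorem 3.1 is proved in two parts: Proposition B.1 treats overestimation and Proposition C.1 treats underestimation. Theorem 3.2 and Corollary 3.3 are proved in Appendix D.

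## 4 Discussion

We have shown that the penalty required by the NMCL and the DNML is governed by the uncertainty in the labels. It disappears when the labels can be recovered exactly, and it can be polynomially large in $n$ when they cannot. For the marginal criteria of Section 1, a penalty of order $k^3\log n$ is enough in both cases.

Several questions remain. The lower bound is proved for nearly homogeneous connectivity matrices and for $n\rho_n\le\log n$. We do not know the minimal penalty for strongly separated communities below the exact recovery threshold, or when $\log n<n\rho_n\le J^{-1}\log n$. The lower bound also uses the exact maximizer and a diverging number of classes. It does not cover a search over a fixed range of $k$, or labels obtained by spectral clustering. The proof of Theorem 3.1, in contrast, uses exact maximization only at $k=k_0$.

## Appendix A. Proof of auxiliary results

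We write $d=n\rho_n$, $\rho=\rho_n$, $\pi=\pi_0$ and $S=S_0$. We also put $D_k=k(k+1)/2$ and $m_0=D_{k_0}+(k_0-1)/2$. Throughout, $n$ is large. The positive constants $c,C$ do not depend on $n$ or $k$, and $L$ denotes a fixed power of $\log n$. All three may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$.

### A.1 Normalizing constants

Let $b_N(t)=\binom Nt(t/N)^t(1-t/N)^{N-t}$, $B_N=\sum_{t=0}^N b_N(t)$ and $w_N=b_N/B_N$. Summing block by block gives $\mathcal C^A(\mathbf z)=\prod_{a\le b}B_{n_{ab}}$ (Cerqueira and Baptistão, 2026, Proposition 4.1). Under $\mathrm{DNML}_k$ and given $\mathbf z$, the counts $o_{ab}$ are therefore independent with laws $w_{n_{ab}}$. By Stirling's formula,
$$B_N\asymp\sqrt{N+1},\qquad w_N(t)\le C\big((t+1)(N-t+1)\big)^{-1/2}.\tag{A.1}$$
This has two consequences for $x\ge1$.

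- **(W1)** An interval of length $x$ has $w_N$-mass at most $C\sqrt{x/(N+1)}$.
- **(W2)** If $p\le1-c$, the set $\{t:|t-Np|\le x\sqrt{Np}+x^2\}$ has mass at most $Cx/\sqrt{N+1}$.

For (W2), use (W1) if $Np\le C_1x^2$, with $C_1$ large. Otherwise the set has length $O(x\sqrt{Np})$, and $w_N\le C/(N\sqrt p)$ on it.

**Lemma A.1.** *The denominator of $N_k$ is nondecreasing in $k$ and lies between $1$ and $e^{Ck^2\log n}$. For $k=k_0$ it is at most $Cn^{m_0}$. For $k\le\log n$,*
$$(c/k)^kn^{\frac{k-1}2}\le\mathcal C^z(n,k)\le C^kn^{\frac{k-1}2},\qquad \mathcal C(n,k)\ge(cn/k)^{D_k}(c/k)^kn^{\frac{k-1}2},$$
*and $\mathrm{NMCL}_k(\mathbf a,\mathbf z)\le e^{Ck^2}\mathrm{DNML}_k(\mathbf a,\mathbf z)$ whenever $\mathbf z$ is onto $[k]$.*

*Proof.* Monotonicity and the lower bound $1$ are immediate. Each vector of sizes and counts contributes at most $1$ to a normalizing sum, which gives the bound $e^{Ck^2\log n}$. By Stirling's formula, the sum of $\mathbb P_{\hat\pi}(\mathbf z)$ over assignments with given sizes is
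$$e^{O(k)}\Big(n\Big/\prod_a(n_a+1)\Big)^{1/2}.\tag{A.2}$$
For the upper bound on $\mathcal C^z$, use that one class has size at least $n/k$, and sum over the other sizes. For the two lower bounds, keep the terms with $n_1,\dots,n_{k-1}\in[n/2k,n/k]$, for which $\mathcal C^A(\mathbf z)\ge(cn/k)^{D_k}$.

Finally, $\mathcal C^A(\mathbf z)\le(Cn)^{D_k}$ always. For onto $\mathbf z$ we have $\mathcal C^A(\mathbf z)\le C^{D_k}\prod_an_a^{(k+1)/2}\le(Cn/k)^{D_k}$. The remaining claims follow. ∎

### A.2 Approximate identification of the labels

Let $M(\mathbf z,P)=(P_{z_iz_j})_{i,j}$ and $\|M\|_\square=\max_{U,V\subset[n]}|\sum_{i\in U,j\in V}M_{ij}|$. The next two lemmas do not require nondegeneracy.

**Lemma A.2.** *(a) Let $\mathbf A\sim\mathbb P_P(\cdot\mid\mathbf z)$ have $O(nd)$ edges in expectation, and let $d^{-1/4}\le\epsilon\le1$. Then $\|\mathbf A-M(\mathbf z,P)\|_\square\le\epsilon nd$ with probability at least $1-e^{-c\epsilon^2nd}$.*

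*(b) Let $\mathbf y,\mathbf z\in[k_0]^n$, where $\mathbf y$ has class proportions $\pi+o(1)$. Suppose that $\|M(\mathbf y,P_0)-M(\mathbf z,P)\|_\square\le\epsilon nd$ with $\epsilon$ small. Then, after relabeling, $\mathbf z$ differs from $\mathbf y$ at no more than $C\epsilon n$ nodes, and $\max_{a,b}|P_{ab}-\rho S_{ab}|\le C\epsilon\rho$.*

*Proof.* Part (a) is Bernstein's inequality with a union bound over $4^n$ pairs of sets. The diagonal contributes at most $n$.

For (b), suppose that a class of $\mathbf z$ contains sets $U,U'$ of equal size $w$ with $\mathbf y$-labels $\alpha\neq\alpha'$. Choose $\beta$ with $S_{\alpha\beta}\ne S_{\alpha'\beta}$, and let $V=\{j:y_j=\beta\}$. The sums of $M(\mathbf z,P)$ over $U\times V$ and $U'\times V$ agree, while those of $M(\mathbf y,P_0)$ differ by at least $cwd$. So $w\le C\epsilon n$.

Thus each class of $\mathbf z$ lies in one class of $\mathbf y$, up to $C\epsilon n$ nodes. All $k_0$ classes of $\mathbf y$ have at least $cn$ nodes, so this correspondence is a bijection. Summing over the intersections of corresponding classes gives the bound on $P$. ∎

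We say that $\mathbf y\in[k_0]^n$ is *typical for* $\mathbf a$ if
$$\max_\alpha|n_\alpha(\mathbf y)-n\pi_\alpha|\le\sqrt n\log n\quad\text{and}\quad\|\mathbf a-M(\mathbf y,P_0)\|_\square\le nd^{3/4}.$$
By Lemma A.2(a), $\mathbf Z$ is typical for $\mathbf A$ w.o.p.

**Lemma A.3.** *For every $\epsilon>0$ there is $c_\epsilon>0$ such that the following holds w.o.p. Every $\mathbf z\in[k_0]^n$ with $F(\mathbf A,\mathbf z)\ge e^{-c_\epsilon nd}\mathbb P_0(\mathbf A)$ satisfies, after relabeling, $\max_a|\hat\pi_a-\pi_a|\le\epsilon$ and $\max_{a,b}|\hat P_{ab}-\rho S_{ab}|\le\epsilon\rho$.*

*Proof.* Let $\mathcal G_0$ be the set of graphs that have a typical assignment. These graphs have $O(nd)$ edges. Fix $\mathbf z$ and counts, realized by a graph in $\mathcal G_0$, for which the conclusion fails.

By Lemma A.2(b), every graph in $\mathcal G_0$ is at cut distance at least $c'_\epsilon nd$ from $M(\mathbf z,\hat P)$. By Lemma A.2(a), $\mathbb P_{\hat P}(\mathcal G_0\mid\mathbf z)\le e^{-2c_\epsilon nd}$ for a suitable $c_\epsilon$. Hence the graphs in $\mathcal G_0$ with these counts and with $\mathbb P_0(\mathbf a)\le e^{c_\epsilon nd}F(\mathbf a,\mathbf z)$ have $\mathbb P_0$-probability at most $e^{-c_\epsilon nd}$. There are only $e^{O(n)}$ choices of $\mathbf z$ and counts. ∎

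### A.3 The cost of fixing the labels

Define
$$h(\mathbf a)=\log\mathbb P_0(\mathbf a)-\log\max_{\mathbf z\in[k_0]^n}\mathbb P_0(\mathbf a,\mathbf z).$$
The linear penalty of Cerqueira and Baptistão comes from the bound $h\le n\log k_0$, which we now improve. The closure construction in the proof is in the style of Alon and Kahale (1997).

**Proposition A.4.** *W.o.p., $h(\mathbf A)=o(n)$. If the model is nondegenerate and $0<\gamma<J$, then w.o.p.*
$$h(\mathbf A)\le ne^{-\gamma d}+C\sqrt{\log n}.$$

*Proof.* If $k_0=1$ then $h=0$, so let $k_0\ge2$.

*Step 1: reduction to a ball.* Let $\mathcal T(\mathbf a)$ be any set of assignments typical for $\mathbf a$ such that $\mathbf Z\in\mathcal T(\mathbf A)$ w.o.p. By Markov's inequality, $\mathcal T(\mathbf A)$ has posterior mass at least $1/2$ w.o.p. By Lemma A.2(b), it is covered by at most $k_0!$ Hamming balls of radius $r=Cnd^{-1/4}$ with centers in $\mathcal T(\mathbf A)$. So w.o.p.
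$$\mathbb P_0(\mathbf A)\le2\,k_0!\max_{\mathbf y\in\mathcal T(\mathbf A)}\ \sum_{\mathbf z:\,\mathrm{dist}(\mathbf z,\mathbf y)\le r}\mathbb P_0(\mathbf A,\mathbf z).\tag{A.3}$$
Such a ball has $e^{o(n)}$ points, which proves the first claim.

*Step 2: few nodes are ambiguous.* Choose $\gamma<\gamma_1<\gamma_2<J$ and put $\tau=(J-\gamma_2)/2$. Choose $s<1$ larger than all the maximizers $t$ in (2.1). Let $\ell_i(\alpha)$ be the change in $\log\mathbb P_0(\mathbf a,\mathbf y)$ when $y_i$ is replaced by $\alpha$, and set
$$Y_i=\sum_{\alpha\ne y_i}\min\big\{1,e^{s(\ell_i(\alpha)+\tau d)}\big\},\qquad Y=\sum_iY_i.$$
Condition on $\mathbf Z=\mathbf y$, with typical class sizes. We have
$$p^tq^{1-t}+(1-p)^t(1-q)^{1-t}\le\exp\big(p^tq^{1-t}-tp-(1-t)q\big).$$
Hence $\mathbb Ee^{t\ell_i(\alpha)}\le e^{-(J-o(1))d}$ at the maximizer $t$ for the pair $(\alpha,y_i)$. Since $\min\{1,e^{su}\}\le e^{tu}$, we get $\mathbb EY_i\le e^{-\gamma_2d}$.

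Finner's (1992) inequality states that $\mathbb E\prod f_i\le\prod(\mathbb Ef_i^2)^{1/2}$ for nonnegative functions of independent variables, provided each variable enters at most two of the functions. Each edge enters two of the $Y_i$, and $Y_i\le k_0$. With $\lambda=(\gamma_2-\gamma_1)d/(2k_0)$ we obtain
$$\mathbb Ee^{\lambda Y}\le\exp\big(ne^{2\lambda k_0-\gamma_2d}\big)=\exp\big(ne^{-\gamma_1d}\big).$$
Therefore
$$Y\le\bar Y:=ne^{-\gamma_1d}+\sqrt{\log n}\tag{A.4}$$
except with probability $e^{-(\lambda-1)\bar Y}$. This is $n^{-\omega(1)}$, because either $\bar Y\ge\sqrt n$ or $\lambda\ge c\log n$.

Next, for every $\kappa>0$ there is $\delta>0$ such that w.o.p.
$$\text{every }U\text{ with }|U|\le\delta n\text{ spans at most }\kappa d|U|/2\text{ edges.}\tag{A.5}$$
Indeed, sets of size $m$ contribute at most
$$(en/m)^m\big(Cm/(\kappa n)\big)^{\kappa dm/2}\le(m/n)^{\kappa dm/8}\le n^{-\kappa d/8}$$
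to the failure probability. We take $\mathcal T(\mathbf a)$ to be the set of typical assignments satisfying (A.4).

*Step 3: the sum over a ball.* Assume (A.5) and fix $\mathbf y\in\mathcal T(\mathbf a)$. The set $B=\{i:\max_{\alpha\ne y_i}\ell_i(\alpha)\ge-\tau d\}$ has size at most $Y=o(n)$. Enlarge it by repeatedly adding a node with more than $\kappa d$ neighbors in the current set. By (A.5), the process stops at a set $\bar B$ with $|\bar B|\le2|B|$.

Let $\mathbf z$ differ from $\mathbf y$ on a set $W$ with $|W|\le r$, and put $W'=W\setminus\bar B$. Let $\bar{\mathbf z}$ equal $\mathbf z$ on $\bar B$ and $\mathbf y$ elsewhere. The difference $\log\mathbb P_0(\mathbf a,\mathbf z)-\log\mathbb P_0(\mathbf a,\mathbf y)$ equals $\sum_{i\in W}\ell_i(z_i)$ plus one correction for each pair $\{i,j\}\subset W$. By nondegeneracy, this correction is at most $C(a_{ij}+\rho)$ in absolute value.

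Subtract the same expansion for $\bar{\mathbf z}$. Only pairs meeting $W'$ remain, and at most $2\kappa d|W'|$ of them are edges. For $\kappa$ small in terms of $(1-s)\tau$,
$$\log\frac{\mathbb P_0(\mathbf a,\mathbf z)}{\mathbb P_0(\mathbf a,\bar{\mathbf z})}\le\sum_{i\in W'}\big(\ell_i(z_i)+C(2\kappa+o(1))d\big)\le s\sum_{i\in W'}\ell_i(z_i).$$
The sum in (A.3) is thus at most $k_0^{|\bar B|}\prod_i(1+Y_i)\max_{\mathbf z}\mathbb P_0(\mathbf a,\mathbf z)$. So $h\le C+C\bar Y$, and the claim follows since $\gamma_1>\gamma$. ∎

### A.4 The mass of overfitted pairs

Summing $N_k$ over all graphs gives $1$. We show that the sum over a set of likely graphs is much smaller. The counting follows the method of types, used for order estimation by Csiszár and Shields (2000) and by Cerqueira, Leonardi and Matias (2026). Put $k^*=\log n/\sqrt{\log\log n}$.

**Proposition A.5.** *If the model is nondegenerate, there is a set of graphs $\mathcal G$ such that $\mathbf A\in\mathcal G$ w.o.p. and*
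$$\sum_{k_0<k\le k^*}\ \sum_{\mathbf a\in\mathcal G}\ \sum_{\mathbf z\text{ onto }[k]}N_k(\mathbf a,\mathbf z)\le n^{-m_0-(k_0+1)/2+o(1)}.$$

*Proof.* We bound the $\mathrm{DNML}_k$-mass for each $k$. By Lemma A.1, passing to the NMCL costs a factor $e^{Ck^2}=n^{o(1)k}$, which the bounds below absorb.

*Step 1: counting.* Given a map $\sigma$ from $[k]$ onto $[k_0]$, call a largest class in each $\sigma^{-1}(\alpha)$ *main*. Call the other $k-k_0$ classes *extra*. Consider the following conditions. The sets they mention depend only on $\sigma$, the sizes and the given counts.

1. $\sum_{\sigma(a)=\alpha}n_a=n\pi_\alpha+O(L\sqrt n)$ for each $\alpha$.
2. For each extra class $a$, the count $o_{aa}$ lies in a set of mass at most $Ln_a^{-1/2}$.
3. Given the counts among extra classes, each count between an extra and a main class lies in a set of mass at most $Ln^{-1/4}$. If $k=k_0+1$, this mass is at most $Ln^{-1/2}$.
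4. Given all counts involving an extra class, each of the other $D_{k_0}$ counts lies in a set of mass at most $L/n$.

There are at most $L^k$ choices of $\sigma$ and of the main classes. By (A.2) and Lemma A.1, a size vector satisfying condition 1 has mass at most
$$L^kn^{-(k_0-1)}\prod_{a\text{ extra}}(nn_a)^{-1/2}.$$
Given the extra sizes, there are at most $Ln^{(k_0-1)/2}$ such vectors. With condition 2, each extra class contributes $\sum_{m\le n}(nm)^{-1/2}Lm^{-1/2}\le Ln^{-1/2}$. So the pairs satisfying conditions 1–4 have total mass at most
$$Ln^{-m_0-(k_0+1)/2}\ \text{ if }k=k_0+1,\qquad L^kn^{-m_0-(k-k_0)(k_0+2)/4}\ \text{ if }k\ge k_0+2.$$
These bounds sum to the one claimed. It remains to reduce to such pairs.

*Step 2: the case $d\ge\log^8n$.* Put $\theta=\sqrt d\log^2n$. Say that $\mathbf a$ *fits* $(\mathbf z,P)$ if
$$\|\mathbf a-M(\mathbf z,P)\|_{\rm op}\le\theta,\qquad\max_{i,b}\Big|\sum_{j:z_j=b}(a_{ij}-P_{z_ib})\Big|\le\theta.$$
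If all expected degrees under $\mathbb P_P(\cdot\mid\mathbf z)$ are $O(d)$, this fails with probability at most $Cn^2e^{-c\theta^2/(d+\theta)}\le e^{-c\log^4n}$. This follows from the scalar and matrix Bernstein inequalities (Tropp, 2012).

Let $\mathcal G$ consist of the graphs $\mathbf a$ that have a typical $\mathbf y$ with the following properties:

- $\mathbf a$ fits $(\mathbf y,P_0)$;
- $|o_{\alpha\beta}(\mathbf a,\mathbf y)-n_{\alpha\beta}(\mathbf y)\rho S_{\alpha\beta}|\le\sqrt n\,\theta$ for all $\alpha,\beta$;
- every subset $U$ of a class $\alpha$ of $\mathbf y$ spans a number of edges within $x\sqrt\mu+x^2$ of $\mu=\binom{|U|}2\rho S_{\alpha\alpha}$, where $x=\sqrt{|U|}\log n$.

Bernstein's inequality and a union bound give $\mathbf A\in\mathcal G$ w.o.p.

For $\mathbf a\in\mathcal G$, the expected degrees under $\mathbb P_{\hat P}(\cdot\mid\mathbf z)$ are averages of degrees in $\mathbf a$, hence $O(d)$. Sum over the at most $n^{2D_k}$ vectors of counts. The pairs in which $\mathbf a\in\mathcal G$ does not fit $(\mathbf z,\hat P)$ then have mass at most $n^{2D_k}e^{-c\log^4n}\le e^{-c'\log^4n}$, and we discard them.

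We claim that $\mathbf z$ refines $\mathbf y$ in every remaining pair. Put $M_0=M(\mathbf y,P_0)$ and $M_1=M(\mathbf z,\hat P)$. Let $\sigma(a)$ be the most frequent $\mathbf y$-label in class $a$. Let $w$ be the largest number of nodes of a class $a$ that share a $\mathbf y$-label $\alpha\ne\sigma(a)$, and suppose that $w\ge1$.

Let the vector $v$ equal $1$ on these nodes, $-1$ on $w$ nodes of class $a$ with $\mathbf y$-label $\sigma(a)$, and $0$ elsewhere. Choose $\beta$ with $S_{\alpha\beta}\ne S_{\sigma(a)\beta}$. Let $u$ and $u'$ be the indicators of $\{i:y_i=\beta\}$ and $\{i:\sigma(z_i)=\beta\}$. They differ at no more than $kk_0w$ nodes.

We have $|v^\top M_0u|\ge cwd$, $v^\top M_1=0$ and $\|M_0-M_1\|_{\rm op}\le2\theta$. Hence $w\le Cn\theta^2/d^2$. Moreover,
$$v^\top M_0u=v^\top(M_0-\mathbf a)u+v^\top(\mathbf a-M_1)u'+v^\top(\mathbf a-M_0)(u-u')+v^\top M_0(u-u').$$
The four terms are bounded in absolute value by $2w\theta$, $2wk\theta$, $Cw\theta\sqrt k$ and $C\rho kw^2$. So $d\le Ck(\theta+\theta^2/d)$, which is false because $k\theta\le d/\log n$. This proves the claim.

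Condition 1 now follows from typicality, and condition 2 from (W2).

For condition 3, sum the row bounds for $\mathbf y$ over an extra class $a$. Given the counts among extra classes, this confines $o_{ab}$, for $b$ main, to an interval of length $2n_a\theta\le Ln_a\sqrt n$. Since $n_{ab}\ge n_an/L$, (W1) gives mass at most $Ln^{-1/4}$. If $a$ is the only extra class, we also use $|2o_{aa}-n_a^2\rho S_{\sigma(a)\sigma(a)}|\le n_a\theta$ to get $|o_{ab}-n_{ab}\rho S_{\sigma(a)\sigma(b)}|\le2n_a\theta$. Then (W2) with $x=L\sqrt{n_a}$ gives mass at most $Ln^{-1/2}$.

For condition 4, the operator norm bound gives $o_{ab}=(1+o(1))n_{ab}\rho S_{\sigma(a)\sigma(b)}$ for main $a,b$. In this range $w_{n_{ab}}\le L/(n^2\sqrt\rho)$. Given the other counts, $o_{ab}$ lies in an interval of length $2\sqrt n\,\theta$. The mass is therefore at most $L/n$.

*Step 3: the case $d<\log^8n$.* We require graphs in $\mathcal G$ to have a typical assignment and maximum degree at most $\log^9n$. Then $o_{ab}\le Ln_a$ for all $a,b$. Applying (W1) to the counts between the largest class and the others bounds the mass by $(Ln^{-1/2})^{k-1}$. This suffices when $k$ exceeds a large constant, so we may assume that $k$ is bounded.

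The labels may not be exactly recoverable in this regime. We locate the counts through moments instead, using polynomial interpolation as for finite mixtures (Wu and Yang, 2020).

*The statistics.* Split the nodes into $V_0$ and $V_1$ by fair coin tosses. The rows of $S$ are distinct, so we can fix $t\in[0,1]^{k_0}$ such that the numbers $\bar g_\alpha=\frac12\sum_\beta S_{\alpha\beta}\pi_\beta t_\beta$ are distinct.

Take the first assignment $\mathbf y$ of $V_0$, in a fixed order, whose class sizes are within $\sqrt n\log n$ of $n\pi/2$ and which satisfies $\|\mathbf A[V_0]-M(\mathbf y,P_0)\|_\square\le nd^{3/4}$. Let $T$ contain the first $\lfloor t_\beta n_\beta(\mathbf y)\rfloor$ nodes of each class $\beta$. If there is no such assignment, let $T=\emptyset$.

For $i\in V_1$, let $X_i$ be its number of neighbors in $T$. Put $\xi_{i,r}=X_i(X_i-1)\cdots(X_i-r+1)/d^r$, with $\xi_{i,0}=1$. For $0\le r,s\le2k_0$, define
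$$R_r=2\sum_{i\in V_1}\xi_{i,r},\qquad R_{rs}=4\sum_{i,j\in V_1}A_{ij}\xi_{i,r}\xi_{j,s}.$$

*Their concentration.* Consider any law $\mathbb P_P(\cdot\mid\mathbf z)$ with boundedly many classes and $n_bP_{ab}\le L$ for all $a,b$. Put $g_a=d^{-1}\sum_{j\in T}P_{az_j}\le L$. We claim that w.o.p., uniformly over such laws,
$$R_r=\sum_an_ag_a^r+O(L\sqrt n),\qquad R_{rs}=\sum_{a,b}n_an_bP_{ab}g_a^rg_b^s+O(L\sqrt n).\tag{A.6}$$
Given $V_0$ and $\mathbf A[V_0]$, the $X_i$ are independent, and they are at most $L$ w.o.p. The $r$th factorial moment of a sum of independent Bernoulli$(p_j)$ variables differs from $(\sum p_j)^r$ by at most $\binom r2(\sum p_j^2)(\sum p_j)^{r-2}$. For $z_i=a$ we have $p_j\le L/n_a$, so $\mathbb E\xi_{i,r}=g_a^r+O(L/n_a)$. Hoeffding's inequality, applied to the coins and to the truncated $\xi_{i,r}$, gives w.o.p.
$$2\sum_{i\in V_1,\,z_i=a}\xi_{i,r}=n_ag_a^r+O(L\sqrt{n_a}).$$
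This proves the first formula. The edges inside $V_1$ are independent of the $X_i$, so by Bernstein's inequality $R_{rs}$ is w.o.p. within $L\sqrt n$ of its conditional mean. Insert the last display into that mean. The omitted terms $i=j$ contribute $O(L)$, and the second formula follows.

*The set $\mathcal G$.* Under $\mathbb P_0$, apply Lemma A.2(b) on $V_0$. W.o.p., $\mathbf y$ exists and agrees with $\mathbf Z$ outside $o(n)$ nodes, up to a permutation preserving $S$. The $g_\alpha$ are then a permutation of the $\bar g_\alpha$, up to $o(1)$. So the following event $\mathcal E$ holds w.o.p.: there are $g^0_1,\dots,g^0_{k_0}\in[0,C]$, at mutual distances at least $c$, such that for all $r,s$,
$$R_r=n\sum_\alpha\pi_\alpha(g^0_\alpha)^r+O(L\sqrt n),\quad R_{rs}=nd\sum_{\alpha,\beta}\pi_\alpha\pi_\beta S_{\alpha\beta}(g^0_\alpha)^r(g^0_\beta)^s+O(L\sqrt n).\tag{A.7}$$
Once its constants are fixed, $\mathcal E$ depends only on the graph and the coins. We add to the definition of $\mathcal G$ that $\mathcal E$ has probability at least $1/2$ over the coins. Still $\mathbf A\in\mathcal G$ w.o.p.

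*Comparison.* Fix $\mathbf z$ and counts realized by a graph in $\mathcal G$. Then (A.6) applies to $\mathbb P_{\hat P}(\cdot\mid\mathbf z)$. If no outcome satisfies both (A.6) and (A.7), then $\mathbb P_{\hat P}(\mathcal G\mid\mathbf z)=n^{-\omega(1)}$. We may discard such counts, because there are only polynomially many vectors of counts.

Otherwise take an outcome satisfying both, and let $\sigma(a)$ be the index of the $g^0_\alpha$ nearest to $g_a$. Put $\psi(x)=\prod_\alpha(x-g^0_\alpha)^2$. Let $f_\alpha$ be the polynomial of degree less than $2k_0$ with $f_\alpha(g^0_\beta)=\mathbf 1\{\alpha=\beta\}$ and $f_\alpha'(g^0_\beta)=0$ for all $\beta$. These polynomials have bounded coefficients, and
$$|f_\alpha(g_a)-\mathbf 1\{\sigma(a)=\alpha\}|\le C\psi(g_a).$$
This follows from Taylor's formula near the points $g_\beta^0$, and from comparing degrees away from them.

Comparing (A.6) and (A.7) on $\psi$ gives $\sum_an_a\psi(g_a)\le L\sqrt n$. Comparing them on $f_\alpha$ then gives condition 1. Comparing them on $f_\alpha(x)f_\beta(x')$, and using $n_b\hat P_{ab}\le L$, gives
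$$\sum_{\sigma(a)=\alpha,\ \sigma(b)=\beta}n_an_b\hat P_{ab}=nd\,\pi_\alpha\pi_\beta S_{\alpha\beta}+O(L\sqrt n).$$
Here $n_an_b\hat P_{ab}=o_{ab}$ for $a\ne b$, and $n_a^2\hat P_{aa}=2o_{aa}+O(L)$. Given the counts involving extra classes, each remaining count thus lies in an interval of length $L\sqrt n$.

Main classes have at least $cn$ nodes, so typicality and nondegeneracy give $n\le o_{ab}\le Ln$ for these counts. In this range $w_{n_{ab}}\le Cn^{-3/2}$, which proves condition 4. Conditions 2 and 3 follow from $o_{ab}\le Ln_a$ and (W1). ∎

## Appendix B. Non-overestimation

We combine Propositions A.4 and A.5 with the change of measure used by Gassiat and Boucheron (2003) and by Cerqueira and Baptistão (2026).

**Proposition B.1.** *If $\liminf\Delta_n/n>0$, then $\hat k_n\le k_0$ w.o.p. If the model is nondegenerate, then $\mathbb P_0(\hat k_n>k_0)$ satisfies the bound in Theorem 3.1(ii).*

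*Proof.* Let $h_n$ be the deterministic bound on $h(\mathbf A)$ given by Proposition A.4, with $h_n=0$ if $k_0=1$. We work on the event $h(\mathbf A)\le h_n$. If $\hat k_n=k>k_0$, Lemma A.1 gives
$$N_k(\mathbf A,\hat{\mathbf z}_k)\ge ce^{\Delta_n}n^{-m_0}F_{k_0}(\mathbf A)\ge ce^{\Delta_n-h_n}n^{-m_0}\mathbb P_0(\mathbf A).\tag{B.1}$$
Summing over graphs and over $k\le n$ bounds the probability of this event by $Cn^{m_0+1}e^{h_n-\Delta_n}$. Since $h_n=o(n)$, the first claim follows.

For the second claim, let $j$ be the number of nonempty classes of $\hat{\mathbf z}_k$.

Suppose first that $j\le k_0$. By (B.1), $F(\mathbf A,\hat{\mathbf z}_k)\ge e^{-n}\mathbb P_0(\mathbf A)$. On the event of Lemma A.3, $\hat{\mathbf z}_k$ therefore has $k_0$ classes of size at least $cn$. By (A.1) and Lemma A.1 applied at $k_0+1$, the denominator of $N_k$ is at least $cn^{m_0+1/2}$. As $F(\mathbf A,\hat{\mathbf z}_k)\le F_{k_0}(\mathbf A)$, this contradicts the first inequality in (B.1).

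Suppose now that $j>k_0$. Each of the $j!$ relabelings $\mathbf z$ of $\hat{\mathbf z}_k$ onto $[j]$ satisfies $N_j(\mathbf A,\mathbf z)\ge N_k(\mathbf A,\hat{\mathbf z}_k)$. Therefore
$$\mathbb P_0(\hat k_n>k_0)\le n^{-\omega(1)}+Cn^{m_0}e^{h_n-\Delta_n}\sum_{j>k_0}\frac1{j!}\sum_{\mathbf a\in\mathcal G}\ \sum_{\mathbf z\text{ onto }[j]}N_j(\mathbf a,\mathbf z).$$
Proposition A.5 bounds the terms with $j\le k^*$. The others sum to at most $\sum_{j>k^*}1/j!=n^{-\omega(1)}$. Finally, $e^{h_n}\le n^{o(1)}\exp(ne^{-\gamma d})$. ∎

## Appendix C. Non-underestimation

Cerqueira, Leonardi and Matias (2026) found and repaired a gap in the earlier proofs of non-underestimation. The argument below does not rely on those proofs.

**Proposition C.1.** *W.o.p., $\hat k_n\ge k_0$.*

*Proof.* For $k<k_0$, an element of $[k]^n$ has an empty class when viewed in $[k_0]^n$. Lemma A.3 with $\epsilon<\min_\alpha\pi_\alpha$ gives $F_k(\mathbf A)\le e^{-cnd}\mathbb P_0(\mathbf A)$ w.o.p. On the other hand, $F_{k_0}(\mathbf A)\ge k_0^{-n}\mathbb P_0(\mathbf A)$. By Lemma A.1, the penalized criterion at $k_0$ exceeds the one at $k$ by at least $cnd-O(n)-\mathrm{pen}(k_0,n)$, which is positive. ∎

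Theorem 3.1 follows from Propositions B.1 and C.1 and the Borel–Cantelli lemma.

## Appendix D. Overestimation under small penalties

We now work under the model assumptions of Theorem 3.2. By (2.1), $J\le2\eta<1/1000$. We show that $k_0$ classes lose about $ne^{-Jd}$ in log-likelihood, and that $k_n$ classes lose much less.

### D.1 The loss with $k_0$ classes

**Proposition D.1.** *If $J<\gamma<1/1000$, then w.o.p. $\log F_{k_0}(\mathbf A)\le\log\mathbb P_0(\mathbf A)-ne^{-\gamma d}$.*

*Proof.* Put $g=ne^{-\gamma d}\ge n^{0.999}$ and fix a small $\epsilon>0$. On the event of Lemma A.3, a failure implies that $\max_{\mathbf z}\mathbb P_\vartheta(\mathbf A,\mathbf z)\ge e^{-g}\mathbb P_0(\mathbf A)$ for one of polynomially many parameters $\vartheta=(\pi',\rho S')$, with $(\pi',S')$ within $\epsilon$ of $(\pi,S)$. For a fixed $\vartheta$, this has probability at most $e^gp_\vartheta$, where
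$$p_\vartheta=\sum_{\mathbf a}\max_{\mathbf z}\mathbb P_\vartheta(\mathbf a,\mathbf z)$$
is the best probability of guessing $\mathbf Z$ from $\mathbf A$ under $\mathbb P_\vartheta$. It suffices to show that $p_\vartheta\le e^{-2g}$.

Let $T$ be the first $\lfloor n/d^2\rfloor$ nodes. Generate the edges inside $T$ by thinning an Erdős–Rényi graph with parameter $2\rho$, independent of the labels. Let $T'$ be the set of its isolated nodes. This graph has at most $|T|/d$ edges in expectation. So, except with probability $e^{-c|T|}$, we have $|T'|\ge|T|/2$ and the class proportions outside $T$ are within $2\epsilon$ of $\pi$.

Reveal this graph and all labels outside $T'$, which can only help the guess. The nodes of $T'$ now pose independent problems: each label must be guessed from the edges joining that node to $[n]\setminus T$.

Let $\alpha,\alpha',t$ attain (2.1), and let $Q,Q'$ be the laws of these edges under the labels $\alpha,\alpha'$. Put $\ell=\log(Q/Q')$ and $m=\sum Q^tQ'^{\,1-t}$. Then $\log m=-(J+O(\epsilon)+o(1))d$. Under the product law $Q^tQ'^{\,1-t}/m$, the variance of $\ell$ is $O(d)$. Its mean is $(O(\epsilon)+o(1))d$, because the derivative in $t$ vanishes at the maximum in (2.1). By Jensen's inequality under this law,
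$$\sum\min(Q,Q')\ge m\,\mathbb Ee^{-|\ell|}\ge e^{-(J+O(\epsilon)+o(1))d}.$$
Each label is guessed wrongly with probability at least a constant times this. Hence
$$p_\vartheta\le e^{-c|T|}+\exp\big(-c|T|e^{-(J+O(\epsilon)+o(1))d}\big),$$
which is at most $e^{-2g}$ for small $\epsilon$. ∎

### D.2 A larger model

Put $\kappa=0.19$, $K=\lceil e^{\kappa d}\rceil$ and $k=k_n=k_0K$. Note that $K\to\infty$ and $K\le2n^{0.19}$. We use the labels $u\in[k_0]\times[K]$, write $\bar u$ for the first coordinate, and give $u$ probability $\tilde\pi_u=\pi_{\bar u}/K$. An assignment $\mathbf x$ is *balanced* if $|n_u(\mathbf x)-n\tilde\pi_u|\le n\tilde\pi_u/\log n$ for all $u$. Independent labels with law $\tilde\pi$ are balanced w.o.p.

**Lemma D.2.** *There is a symmetric $k\times k$ sign matrix $H$ such that, for all balanced $\mathbf x,\mathbf x'$, all $U,V\subset[n]$ and all $u\ne u'$,*
$$\Big|\sum_{i\in U,j\in V}H_{x_ix_j}\Big|\le Cn^2K^{-1/4},\tag{D.1}$$
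$$\Big|\sum_{i\in U,j\in V}\big(H_{x_ix_j}H_{x'_ix'_j}-\mathbf 1\{x_i=x'_i,\,x_j=x'_j\}\big)\Big|\le Cn^2K^{-1/4},\tag{D.2}$$
$$\sum_jH_{ux_j}H_{u'x_j}=o(n)\quad\text{uniformly}.\tag{D.3}$$

*Proof.* Take the entries on and above the diagonal independent and uniform. For permutations $\sigma,\tau$ of the labels and sets of labels $I,I'$, consider
$$\sum_{u\in I,v\in I'}\big(H_{uv}H_{\sigma(u)\tau(v)}-\mathbf 1\{\sigma(u)=u,\,\tau(v)=v\}\big).$$
Its mean lies in $[0,k]$, and changing one sign changes it by at most $8$. By McDiarmid's inequality, it exceeds $k^{7/4}$ in absolute value with probability at most $e^{-ck^{3/2}}$. The same holds for $\sum_{u\in I,v\in I'}H_{uv}$. There are only $e^{O(k\log k)}$ such sums. By Hoeffding's inequality, $|\sum_v\tilde\pi_vH_{uv}H_{u'v}|\le K^{-1/4}$ for all $u\neq u'$, with probability tending to one. Fix $H$ satisfying all these bounds. Then (D.3) holds.

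The matrix with entries $\frac K{2n}\#\{i\in U:x_i=u,\,x'_i=u'\}$ is doubly substochastic. By Birkhoff's theorem, it is a convex combination of partial permutation matrices. The same is true for $V$. By bilinearity, the left side of (D.2) is at most $(2n/K)^2k^{7/4}$. The same argument, with convex combinations of indicator vectors, gives (D.1). ∎

For $t\in[0,0.9]$, let $Q_t$ be the SBM with independent labels $X_i\sim\tilde\pi$ and edge probabilities
$$p_{ij}=\rho S_{\bar X_i\bar X_j}(1+tH_{X_iX_j}).$$
Under $Q_0$ the graph has law $\mathbb P_0$. We will find a value of $t$ at which the graph law is still close to $\mathbb P_0$, while a single assignment carries almost all the likelihood on the logarithmic scale.

We use the following concentration bound. If a function $f$ changes by $O(1)$ when one edge is added, then for $0<s\le nd$,
$$Q_t\big(|f(\mathbf A)-\mathbb Ef(\mathbf A)|>s\big)\le4e^{-cs^2/(nd^2)}.\tag{D.4}$$
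Indeed, given $\mathbf X$, the edge exposure martingale has bounded increments and total conditional variance $O(nd)$, so Freedman's inequality applies. Also, $\mathbb E[f\mid\mathbf X]$ changes by $O(d)$ when one label changes, so McDiarmid's inequality applies to it.

Adding an edge multiplies $Q_t(\mathbf a,\mathbf x)$ and $\mathbb P_0(\mathbf a)$ by factors of order $\rho$. So (D.4) covers both
$$\Phi_t(\mathbf a)=\log\frac{Q_t(\mathbf a)}{\mathbb P_0(\mathbf a)}\qquad\text{and}\qquad\Psi_t(\mathbf a)=\log\frac{\max_{\mathbf x}Q_t(\mathbf a,\mathbf x)}{\mathbb P_0(\mathbf a)}.$$

The next proof draws on several known techniques. Step 1 is a conditioned overlap calculation of the kind used for all-or-nothing transitions (Niles-Weed and Zadik, 2020). Step 3 is a cavity argument (see Coja-Oghlan et al., 2018). Step 5 passes from a planted model to the true one by concentration, in the spirit of Frieze (1990) and Achlioptas and Coja-Oghlan (2008).

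**Proposition D.3.** *If $\eta$ is a small enough absolute constant, then w.o.p.*
$$\log F_{k_n}(\mathbf A)\ge\log\mathbb P_0(\mathbf A)-ne^{-d/1000}.$$

*Proof.* Under $Q_t$, let $\mathbf X'$ be a further draw from the posterior. Thus $\mathbf X$ and $\mathbf X'$ are independent and identically distributed given $\mathbf A$, and both are balanced w.o.p. Let $q$ be the fraction of nodes at which they agree. Put $q_0=1/100$ and $b(t)=Q_t(q>q_0)$.

Primes denote quantities computed from the second assignment. The constants in $O(\eta)$ are absolute, and $o(1)$ terms are absorbed into $O(\eta)$. All estimates are uniform in $t$.

*Step 1: intermediate overlaps are unlikely.* Let $\nu$ be the Erdős–Rényi law with parameter $\rho$. Let $\Lambda_U(\mathbf x)$ be the likelihood ratio of $Q_t(\cdot\mid\mathbf x)$ to $\nu$ for the pairs inside $U$, evaluated at $\mathbf A$. Put
$$I=I(t)=\tfrac14\big((1+t)\log(1+t)+(1-t)\log(1-t)\big).$$
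The Kullback–Leibler divergence of Bernoulli$(p_{ij})$ from Bernoulli$(\rho)$ is $\rho\,(2I+c_tH_{X_iX_j}+O(\eta))$, with $c_t$ bounded. By (D.1), Bernstein's inequality and a union bound, w.o.p.
$$\log\Lambda_U(\mathbf X)=nd\big(I|U|^2/n^2+O(\eta)\big)\quad\text{for all }U.$$
We have $Q_t(\mathbf A)\ge e^{-n}\nu(\mathbf A)$ except with probability $e^{-n}$, and always $Q_t(\mathbf A)\ge Q_t(\mathbf A,\mathbf X)$. So w.o.p.
$$\log\big(Q_t(\mathbf A)/\nu(\mathbf A)\big)\ge nd\big((I-\kappa)_+-O(\eta)\big).$$
Let $\mathbf X$ and $\mathbf x'$ be balanced and agree exactly on $U$. Applying (D.2) to $[n]\times[n]$ and to $U\times U$ gives
$$\mathbb E\left[\frac{\Lambda_{[n]}(\mathbf x')}{\Lambda_U(\mathbf x')}\,\Big|\,\mathbf X\right]=\prod_{\{i,j\}\not\subset U}\Big(1+\frac{(p_{ij}-\rho)(p'_{ij}-\rho)}{\rho(1-\rho)}\Big)\le e^{O(\eta)nd}.$$
The posterior probability of $\mathbf x'$ is $\tilde\pi(\mathbf x')\Lambda_{[n]}(\mathbf x')\nu(\mathbf A)/Q_t(\mathbf A)$, and $\Lambda_U(\mathbf x')=\Lambda_U(\mathbf X)$. The assignments agreeing with $\mathbf X$ on $U$ have prior mass at most $K^{-|U|}$.

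Hence the probability that the events above hold and that the agreement set is $U$ is at most $\exp\big(nd(f_t(|U|/n)+O(\eta))\big)$, where
$$f_t(q)=Iq^2-\kappa q-(I-\kappa)_+.$$
Summing over the $2^n$ sets $U$ shows that $f_t(q)\ge-O(\eta)$ w.o.p.

The function $I$ is increasing, with $I(0.8)<0.185$ and $0.24<I(0.9)<0.25$. Therefore:

- $f_t(q)\le-\kappa q(1-q)$ for all $t$ and $q$;
- $f_t(q)\le-0.005q$ for $t\le0.8$;
- $f_{0.9}(q)\le-0.05$ for $q\le q_0$.

For small $\eta$, it follows that $q\notin[q_0,1-q_0]$ w.o.p. It also follows that $b=n^{-\omega(1)}$ on $[0,0.8]$ and that $b(0.9)\to1$. Since $b$ is continuous, there is $t_*\in[0.8,0.9]$ with
$$b(t_*)=K^{-1/4},\qquad b(t)\le K^{-1/4}\ \text{ for }t\le t_*.\tag{D.5}$$

*Step 2: large overlaps are very close to one.* Let $t\ge0.8$, and let balanced $\mathbf x,\mathbf x'$ differ at $r$ nodes, with $1\le r\le q_0n$. Since $Q_t(\mathbf a)\ge\sqrt{Q_t(\mathbf a,\mathbf x)Q_t(\mathbf a,\mathbf x')}$,
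$$Q_t(\mathbf X=\mathbf x,\mathbf X'=\mathbf x')\le\sum_{\mathbf a}\sqrt{Q_t(\mathbf a,\mathbf x)Q_t(\mathbf a,\mathbf x')}\le\tilde\pi(\mathbf x)C^r\exp\Big(-\tfrac12\sum_{i<j}\big(\sqrt{p_{ij}}-\sqrt{p'_{ij}}\big)^2\Big).$$
Suppose that $x_i\ne x'_i$. By (D.3), at least $(0.49-o(1))n$ nodes $j$ have $x_j=x_j'$ and $H_{x_ix_j}\ne H_{x'_ix_j}$. For each of them, the squared difference is at least
$$\rho\big(2-2\sqrt{1-t^2}-O(\eta)\big)\ge\rho\,(0.8-O(\eta)).$$
The exponential factor is thus at most $e^{-0.195dr}$. There are at most $(enk/r)^r$ choices of $\mathbf x'$, so the distance equals $r$ with probability at most $(Ce^{-0.005d}n/r)^r$ on the balanced event.

Put $r_0=ne^{-d/250}$. For $r\ge r_0$ the last bound is at most $e^{-r}$. Together with Step 1, this gives
$$Q_{t_*}\big(\mathrm{dist}(\mathbf X,\mathbf X')\le r_0\big)\ge K^{-1/4}/2.\tag{D.6}$$

*Step 3: small overlaps are very close to zero.* We show that
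$$\mathbb Eq\le b(t)+CK^{-1/4}.\tag{D.7}$$
Call node $i$ *regular* if $\sum_{j\ne i}H_{X_iX_j}H_{X'_iX'_j}\le2q_0n$. Suppose that both assignments are balanced and that $q\le q_0$. Applying (D.2) to the set of irregular nodes and to $[n]$ shows that there are at most $CnK^{-1/4}$ such nodes. By exchangeability, it suffices to bound
$$p_*=Q_t(X_n=X'_n,\ n\text{ regular}).$$

Let $\mathbf A^-$ be the graph on the first $n-1$ nodes, and let $E$ be the vector of edge indicators at node $n$. Let $\langle\cdot\rangle$ average over two independent draws $\mathbf x,\mathbf x'$ of the first $n-1$ labels, given $\mathbf A^-$. Let $\lambda_u(\mathbf x)$ be the likelihood ratio of $E$ against $\nu$, given $\mathbf x$ and $X_n=u$. Put
$$D=\sum_u\tilde\pi_u\langle\lambda_u(\mathbf x)\rangle,\qquad N=\sum_u\tilde\pi_u^2\Big\langle\lambda_u(\mathbf x)\lambda_u(\mathbf x')\,\mathbf 1\Big\{\sum_{j<n}H_{ux_j}H_{ux'_j}\le2q_0n\Big\}\Big\rangle.$$
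Given $\mathbf A^-$, the vector $E$ has density $D$ with respect to $\nu$. Given $\mathbf A$, the event defining $p_*$ has probability $N/D^2\le1$. Hence
$$p_*=\mathbb E\,\mathbb E_\nu[N/D]\le\mathbb E\,\mathbb E_\nu\sqrt N\le(\mathbb E\,\mathbb E_\nu N)^{1/2}.$$
When the indicator equals one, the product formula of Step 1 gives
$$\mathbb E_\nu[\lambda_u(\mathbf x)\lambda_u(\mathbf x')]\le e^{(2q_0+O(\eta))d}\le e^{0.03d}.$$
Since $\sum_u\tilde\pi_u^2\le1/K$, we obtain $p_*\le(e^{0.03d}/K)^{1/2}\le K^{-1/4}$. This proves (D.7).

*Step 4: the graph law stays close to $\mathbb P_0$.* Let $\mathcal K(t)=\mathbb E_{Q_t}\Phi_t(\mathbf A)$ and $s_{ij}=S_{\bar X_i\bar X_j}H_{X_iX_j}$. Let $\nabla_{ij}\Phi_t(\mathbf A)$ be the difference between the values of $\Phi_t$ with and without the edge $ij$. It is a bounded function of $\mathbf A$. Since $\sum_{\mathbf a}\partial_tQ_t(\mathbf a)=0$,
$$\mathcal K'(t)=\rho\sum_{i<j}\mathbb E\big[s_{ij}\nabla_{ij}\Phi_t(\mathbf A)\big]\le C\rho\sum_{i<j}\mathbb E\big|\mathbb E[s_{ij}\mid\mathbf A]\big|\le C\rho n\Big(\mathbb E\sum_{i\ne j}s_{ij}s'_{ij}\Big)^{1/2}.$$
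Split the nodes according to the value of $(\bar X_i,\bar X'_i)$ and apply (D.2). For balanced assignments, this gives $\sum s_{ij}s'_{ij}\le Cn^2(q^2+K^{-1/4})$. Using (D.5), (D.7) and $\mathcal K(0)=0$, we conclude that
$$\mathcal K(t_*)\le CndK^{-1/8}=o(r_0).\tag{D.8}$$

*Step 5: transfer to $\mathbb P_0$.* Take $t=t_*$. A Hamming ball of radius $r_0$ has at most $(enk/r_0)^{r_0}\le e^{dr_0}$ points. So (D.6) implies that, with $Q_t$-probability at least $K^{-1/4}/4$,
$$\max_{\mathbf x}Q_t(\mathbf x\mid\mathbf A)\ge K^{-1/4}e^{-dr_0}/4.$$
We have $\Phi_t\ge-\log n$ except with $Q_t$-probability $1/n$. By (D.4), $\Phi_t\le\mathcal K(t)+n^{2/3}$ w.o.p. Since $r_0\ge n^{0.996}$, (D.8) shows that the event
$$\{\Psi_t\ge-2dr_0,\ \Phi_t\le r_0/2\}$$
has $Q_t$-probability at least $1/n$. A change of measure gives
$$\mathbb P_0(\Psi_t\ge-2dr_0)\ge e^{-r_0}.$$

Now apply (D.4) to $\Psi_t$ under $\mathbb P_0$, with $s=ne^{-d/600}$. Because $s^2/(nd^2r_0)\to\infty$, the last display forces $\mathbb E_{\mathbb P_0}\Psi_t\ge-2dr_0-s$. A second application gives $\Psi_t\ge-2dr_0-2s\ge-ne^{-d/1000}$ w.o.p. Finally, $F_{k_n}(\mathbf A)\ge\max_{\mathbf x}Q_t(\mathbf A,\mathbf x)$. ∎

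### D.3 Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* Decreasing $\gamma$ weakens the hypothesis, so we may assume that $\gamma<1/1000$. Choose $\gamma'\in(J,\gamma)$. For $k\le k_0$ we have $N_k(\mathbf A,\hat{\mathbf z}_k)\le F_{k_0}(\mathbf A)$. By Lemma A.1, the logarithm of the denominator of $N_{k_n}$ is at most $Ck_n^2\log n\le\sqrt n$.

By Propositions D.1 and D.3, w.o.p. the penalized criterion at $k_n$ exceeds the one at every $k\le k_0$ by at least
$$ne^{-\gamma'd}-ne^{-d/1000}-\sqrt n-ne^{-\gamma d}>0.$$
The Borel–Cantelli lemma completes the proof. ∎

*Proof of Corollary 3.3.* For $k_0\ge2$, the bound in Theorem 3.1(ii) is summable whenever its exponential factor is bounded.

(a) If $\gamma<J$, apply Theorem 3.1(ii) with an exponent in $(\gamma,J)$. If $\gamma>J$, apply Theorem 3.2 with an exponent in $(J,\gamma)$, using $\log k_n=O(d)$.

(b) For $\gamma<J$ close enough to $J$, we have $ne^{-\gamma d}\to0$.

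(c) The first claim follows from $k_n^3\log n=O(n^{0.57}\log n)=o(ne^{-d/1000})$. For the second, note that for each fixed integer $m$ and all large $n$,
$$\mathrm{pen}\big(k_0\lceil e^{0.19m}\rceil,n\big)\le ne^{-m}.$$
The same inequality therefore holds along some sequence $m=m_n\to\infty$ with $m_n\le\log n$. Apply Theorem 3.2 with $\rho_n=m_n/n$ and $\gamma=1$. ∎
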